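\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{On the optimal cost of confidence samplers for tall data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence samplers take the accept/reject decisions of the
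Metropolis-Hastings algorithm from subsamples of a dataset of size $n$,
with Taylor expansions as control variates. Bardenet, Doucet and Holmes
argued that about $\cO(1)$ likelihood evaluations per iteration then
suffice if the posterior is nearly Gaussian, and asked what can be done
if it is not. We study the cost of reproducing $N$ decisions with high
confidence, posterior by posterior. The dimension $d$ is fixed, and the
log-likelihood terms are only known to have bounded derivatives of order
$s$. First, we give a sampler that places its expansions without tuning,
and bound its cost by a multiscale statistic of the chain. Second, we
prove a lower bound for all algorithms, in the worst case over the
datasets that share the given posterior. For stationary random walk
chains with small uniform steps and acceptance probability bounded
below, the two bounds agree up to a factor $\log N$ and an additive
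$\cO(n)$. Finally, we evaluate them for $s=3$, steps of size $n^{-1/2}$
and polynomially long stationary runs. Up to logarithms, the optimal cost
per iteration is $(n/N)^{3/(d+3)}$ when $N\geq n$ and the posterior
concentrates at the usual rate. For every posterior, $n+N\sqrt n$
evaluations suffice in total, and a model with three unidentified
directions shows that $\sqrt n$ cannot be improved.
\end{abstract}

\tableofcontents

\section{Introduction}

An iteration of the Metropolis-Hastings (MH) algorithm produces a single
bit of information about the data: whether to accept the proposed move.
With $n$ independent observations, the usual way to obtain this bit is
to evaluate $n$ likelihood terms. The confidence sampler of
\citet{BDH14} reads a growing subsample instead, and stops when a
concentration inequality settles the decision. Its appeal is that it
leaves the chain alone. If the confidence level is high enough, its
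output is very probably the output of MH.

\citet{BDH15} made this sampler much cheaper by subtracting from each term
a Taylor expansion, called a proxy. They gave a heuristic argument and
experimental evidence that a second-order proxy at the mode brings the
cost per iteration down to $\cO(1)$, up to logarithms. This relies on the
Bernstein-von Mises approximation being accurate, and they left the
opposite case as a challenge. For posteriors that are more spread out,
they suggested precomputing several proxies or moving the proxy
periodically, and they chose the period by hand. This raises three
questions. Where should proxies be placed? How cheap can a confidence
sampler be on a given posterior? Could some entirely different method take
the same decisions for less?

We answer these questions for samplers that know only a bound on the
derivatives of a given order. Section~\ref{s:setting} defines the
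problem, and Section~\ref{s:review} discusses earlier work. In
Section~\ref{s:sampler}, we give a confidence sampler that abandons
subsampling after a uniformly distributed number of draws, and keeps the
resulting full evaluations as new proxies. We bound its cost by an
explicit statistic of the moves of the chain. In Section~\ref{s:lower},
we show that a statistic of the same form bounds the cost of any
algorithm from below, on some dataset with exactly the same posterior.
Section~\ref{s:rw} contains the main result, Theorem~\ref{t:main}: for
stationary random walk chains with small steps and acceptance probability
bounded below, the sampler is optimal on each posterior, up to a
logarithmic factor and a few passes over the data. We then derive rates.
The $\cO(1)$ of \citet{BDH15} can be improved to $o(1)$ on long runs, by
an amount that we determine. Without any concentration of the posterior,
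their third-derivative condition and their step size still give a cost of
about $\sqrt n$ per iteration, and this is sharp. All proofs are in the
appendices.

\section{Tall data, MH, and confidence samplers}
\label{s:setting}

This section fixes the model, the task and the measure of cost, and
introduces two running examples.

\subsection{Smooth likelihoods}

Fix integers $d\geq1$ and $s\geq2$. The posterior is a probability density
\[
\pi(\theta)\propto p(\theta)\exp\Big(\sum_{i=1}^n\ell_i(\theta)\Big),
\qquad\theta\in\R^d,
\]
where the prior $p$ is known and may vanish. We identify a dataset with
its log-likelihood terms $(\ell_1,\dots,\ell_n)$. Let $\cC(L)$ be the class
of datasets whose terms are $C^s$ functions with
$\Vert D^s\ell_i(\theta)\Vert\leq L$ for all $i$ and $\theta$, in operator
norm. The proxies of \citet{BDH15} correspond to $s=3$. Logistic
regression with bounded covariates is an example.

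An \emph{evaluation} returns one $\ell_i$ and its derivatives of order less
than $s$ at one point. We count all evaluations, including those made
during preprocessing, and we count nothing else.

\subsection{Reproducing the decisions of MH}

Let $q$ be a known proposal density that does not depend on the data. At
iteration $k$, MH computes a proposal
$\theta_k'\sim q(\cdot\vert\theta_{k-1})$ from $\theta_{k-1}$ and a fresh
random input $v_k$. It draws an independent uniform variable $u_k$, and
accepts the move if and only if
\[
\log u_k<\Delta_k:=
\log\frac{p(\theta_k')q(\theta_{k-1}\vert\theta_k')}
{p(\theta_{k-1})q(\theta_k'\vert\theta_{k-1})}
+\sum_{i=1}^n\big[\ell_i(\theta_k')-\ell_i(\theta_{k-1})\big].
\]
We call $\theta_0$, together with $(v_k,u_k)_{k\leq N}$, the \emph{seed}.

A \emph{confidence sampler of level $\delta$} is any randomized algorithm
that, for every dataset in $\cC(L)$ and every seed, outputs all $N$
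decisions of MH correctly with probability at least $1-\delta$. It may
look at the whole seed in advance, evaluate any term anywhere, and use
unlimited memory. A sequential test that errs with probability at most
$\delta/N$ at each decision is a special case. We write
\[
\Lambda=\log(1/\delta),\qquad r_0=\big(L\sqrt{n\Lambda}\big)^{-1/s}.
\]
Throughout, $2\leq\Lambda\leq\sqrt n$, and $n$ exceeds an absolute constant.
The positive constants $c$ and $C$ may change from line to line. They
depend only on $d$ and $s$, and on the constants $\alpha$, $A$ and $a$ of
Section~\ref{s:rw} when these appear in the assumptions.

Given a dataset, a proposal and a law for $\theta_0$, we define
\begin{equation}
\Opt=\inf_{\text{samplers of level }\delta}\
\sup_{\substack{(\tilde\ell_i)\in\cC(L)\\ \sum_i\tilde\ell_i=\sum_i\ell_i}}
\E\big[\text{number of evaluations on }(\tilde\ell_i)\big].
\label{e:opt}
\end{equation}
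The expectation is over the seed and the randomness of the sampler. All
datasets in the supremum have the same posterior and the same MH chain,
so that $\Opt$ measures the difficulty of one posterior. The sampler in the
infimum may be designed with full knowledge of $\pi$, as long as it remains
correct on all of $\cC(L)$.

\subsection{Running examples}
\label{ss:examples}

Let $0\leq m<d$. The observations are Gaussian vectors with identity
covariance, whose mean consists of the last $d-m$ coordinates of $\theta$.
The prior is flat in these coordinates and uniform on $[0,1]^m$ in the
others, so that
\[
\pi=\mathcal U([0,1]^m)\otimes\mathcal N(\bar x,I_{d-m}/n).
\]
The \emph{Gaussian example} is $m=0$, where the Bernstein-von Mises
approximation is exact. The \emph{ridge example} is $m\geq3$, where it
fails for all $n$.

To display rates, we use the \emph{standard scaling}: $s=3$, $L=1$, a random
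walk whose steps are uniform in the ball of radius $n^{-1/2}$,
$\theta_0\sim\pi$, $\delta=1/(nN)$, and $N$ at most a fixed power of $n$.
Implied constants may then depend on that power.

\section{Existing approaches}
\label{s:review}

We group earlier work by the guarantee that it aims for.

\subsection{Keeping the MH kernel}

\citet{KCW14} and \citet{BDH14} treat each decision as a sequential test.
Their tests do not reuse what was learned about the likelihood at nearby
points. \citet{BDH15} do so through proxies, but their analysis of the cost
is heuristic and assumes a nearly Gaussian posterior. Moreover, refreshing
the proxy with a fixed period can only save a constant factor, since each
refresh reads all the data. For a single expensive likelihood,
\citet{CMPS16} accumulate local polynomial approximations along the chain,
and refine them when the acceptance probability is uncertain. Our sampler
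shares with theirs the idea of keeping every full evaluation.

\subsection{Changing the kernel}

Much of the later literature gives up the decisions of MH. The methods of
\citet{CVBDD19}, \citet{BFR19} and \citet{PNS24} preserve $\pi$ with other
dynamics or other acceptance rules, and that of \citet{QKVT19} targets a
perturbation of $\pi$. With control variates at the mode, they can be
extremely cheap per iteration, but these gains again rest on
concentration of the posterior. Periodically refreshed control variates
are also used for Langevin dynamics \citep{DRPSXW16}. All these methods
solve a different problem from ours, and our lower bound does not apply
to them.

\subsection{Lower bounds}

\citet{ZCD20} bound from below the batch size of one step of a stateless,
exact minibatch MH algorithm, on a worst-case target. \citet{JPS20} bound
the cost per relaxation time of subsampling chains that use a fixed finite
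collection of control variates. Neither bound covers a sampler that keeps
building proxies as it runs. Worst-case oracle complexity under
higher-order smoothness has been studied for sampling from a single
potential \citep{HB23} and for finite-sum optimization \citep{EKZ21,Wu26}.
We know of no earlier matching bounds on the total cost of a confidence
sampler with proxies, either in the worst case or for individual
posteriors.

\section{A confidence sampler that places its own proxies}
\label{s:sampler}

The sampler maintains a finite set $F$ of reference points, initially
$\{\theta_0\}$. For each $z\in F$, it stores $\sum_iT_z\ell_i$, where
$T_z\ell_i$ is the Taylor polynomial of $\ell_i$ at $z$, of degree $s-1$.
Adding a point to $F$ costs $n$ evaluations.

\subsection{Testing with the nearest proxies}

For a move $(\theta,\theta')$, let $\rho$ be the larger of the distances from
$\theta$ and from $\theta'$ to $F$. Let $z$ be a point of $F$ nearest to
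$\theta$. If $\rho\leq\Vert\theta'-\theta\Vert$, let $z'$ be a point of $F$
nearest to $\theta'$, and otherwise let $z'=z$. Define the residuals
\[
e_i=(\ell_i-T_{z'}\ell_i)(\theta')-(\ell_i-T_z\ell_i)(\theta).
\]
In the first case, $|e_i|\leq2L\rho^s/s!$. In the second, the segment
$[\theta,\theta']$ lies within $2\rho$ of $z$, and so
$|e_i|\leq L\Vert\theta'-\theta\Vert(2\rho)^{s-1}/(s-1)!$. In both cases,
\begin{equation}
n|e_i|\leq B:=2nL\rho^{s-1}\min(\rho,\Vert\theta'-\theta\Vert).
\label{e:range}
\end{equation}
The log acceptance ratio is $\Delta=\hat\Delta_0+\sum_ie_i$, where
$\hat\Delta_0$ is computed from $p$, $q$ and the stored polynomials. Given
independent uniform indices $I_1,I_2,\dots$, we set $\varepsilon_0=B$ and,
for $t\geq1$,
\[
\hat\Delta_t=\hat\Delta_0+\frac nt\sum_{j=1}^te_{I_j},\qquad
\varepsilon_t=B\sqrt{8\Lambda/t}.
\]
Each index drawn costs at most four evaluations.

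\subsection{When to drop a proxy}

One iteration of the sampler is given in Figure~\ref{f:algo}. The test in
Step~4 is that of \citet{BDH15}, with Hoeffding's bound. The random limit
$U$ makes the probability of a sweep proportional to the expected length
of the test, truncated at $n$. New proxies therefore appear where tests
are expensive. This is the rule of \citet{Mey01} for online facility
location, with proxies as facilities. It has no period or radius to tune.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Input: the state $\theta$, the proposal $\theta'$, the uniform variable $u$.
\begin{enumerate}
\item If $p(\theta')q(\theta\vert\theta')=0$, reject and end the iteration.
\item Compute $\rho$ and $B$. If $\rho>2\sqrt d\,r_0$, go to Step~5.
\item Draw $U$ uniformly from $\{1,\dots,n\}$.
\item For $t=0,\dots,U-1$: if $|\hat\Delta_t-\log u|>\varepsilon_t$, accept
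if and only if $\hat\Delta_t>\log u$, and end the iteration.
\item \emph{Sweep.} Evaluate all terms at $\theta$ and $\theta'$, add both
points to $F$, and take the exact decision.
\end{enumerate}
\end{minipage}}
\caption{One iteration of the confidence sampler with self-placed proxies.}
\label{f:algo}
\end{figure}

\subsection{The cost of the sampler}

A \emph{scale} is a number $r=2^{-j}r_0$, with $j\geq0$ an integer. Sums and
maxima over $r$ run over all scales. The \emph{cells} of side $r$ are the
cubes $r(k+[0,1)^d)$, $k\in\mathbb Z^d$. A move \emph{touches} a cell if one
of its endpoints lies in it. The weight of a move at scale $r$ is
\[
w_r(\theta,\theta')=\frac{r^{s-1}\min(r,\Vert\theta'-\theta\Vert)}{r_0^s}
\in[0,1].
\]
For a list $\cM$ of moves, let
\begin{equation}
\Psi_r(\cM)=\sum_{\text{cells }Q\text{ of side }r}
\min\Big\{1,\sum_{(\theta,\theta')\in\cM\text{ touching }Q}
w_r(\theta,\theta')\Big\}.
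\label{e:psi}
\end{equation}
Truncated sums over nested grids were used by \citet{Ind04} to estimate
facility location costs. We write $\cM_{\rm prop}$ for the list of the $N$
moves proposed by MH, and $\Cost$ for the expected number of evaluations
made by the sampler of Figure~\ref{f:algo}.

\begin{prop}
\label{p:upper}
If $\delta\leq1/(nN)$, the sampler of Figure~\ref{f:algo} has level $\delta$.
For every dataset in $\cC(L)$, every proposal and every initial law, it
then satisfies
\[
\Cost\leq Cn\Big(1+\sum_r\E\Psi_r(\cM_{\rm prop})\Big).
\]
\end{prop}

Appendix~A contains the proof. Roughly speaking, $w_r$ bounds the
probability that $\log u_k$ falls so close to $\Delta_k$ that a proxy at
distance $r$ is of no use. Such a near-tie costs one pass over the data.
A cell pays for this at most once, since afterwards it contains a proxy.
The bound depends on the data only through $\sum_i\ell_i$, so it is also a
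bound on $\Opt$.

\section{A lower bound for every posterior}
\label{s:lower}

We now show that near-ties are expensive for any algorithm. Let
$\cM_\downarrow$ be the list of the accepted moves for which $\Delta_k\leq0$.

\begin{prop}
\label{p:lower}
For every dataset in $\cC(L/2)$, every proposal and every initial law,
\[
\Opt\geq cn\max_r\E\Psi_r(\cM_\downarrow).
\]
\end{prop}

The proof, in Appendix~B, adds to each $\ell_i$ small bumps of width $r$,
with random signs that cancel exactly in the sum over $i$. The posterior
and the chain are unchanged. However, in a cell where a near-tie occurs,
an imbalance of $\sqrt{n\Lambda}$ among the signs of one bump would reverse a
decision. To rule this out, the sampler must evaluate a constant fraction
of the terms near that cell. Bump functions are a classical tool in
information-based complexity, and the change of measure is the usual one
for bandit problems; see e.g.\ \citet{KCG16}.

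Proposition~\ref{p:lower} holds for a constant level such as $\delta=0.1$.
Its proof also uses only one decision per bump. It therefore applies to
procedures that answer each triple $(\theta,\theta',u)$ of an arbitrary list
correctly with probability $1-\delta$, when they are given the triples of
the MH chain.

\section{Random walk chains}
\label{s:rw}

The two bounds involve different lists of moves. For random walks, both
reduce to a statistic of the time spent in each cell. In this section,
$\delta\leq1/(nN)$ and $0<h\leq r_0$. We use the following assumptions.
\begin{itemize}
\item[(A1)] The dataset is in $\cC(L/2)$, the increment $\theta'-\theta$ is
uniform in the ball of radius $h$, and $\theta_0\sim\pi$.
\item[(A2)] From every state $\theta$ with $\pi(\theta)>0$, the probability
of accepting the next proposal is at least $\alpha>0$.
\end{itemize}
Assumption (A2) holds if $\nabla^2\log\pi\succeq-\kappa h^{-2}I$ on $\R^d$.
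Indeed, the log ratios of two opposite increments then sum to at least
$-\kappa$, and one can take $\alpha=e^{-\kappa/2}/2$. This covers steps of size
$n^{-1/2}$ when the $\ell_i$ and $\log p$ have uniformly bounded Hessians.
Applying the same argument to the last $d-m$ coordinates gives
$\alpha=2^{-m-1}e^{-1/2}$ in the running examples.

\subsection{Matching the two bounds}

Let $N_D=\#\{0\leq k<N:\theta_k\in D\}$, let $r^+$ be the smallest scale that
is at least $\max(r,h)$, and define
\[
\Gamma_r=\sum_{\text{cells }D\text{ of side }r^+}
\min\Big\{\Big(\frac{r^+}{r}\Big)^d,\
\frac{r^{s-1}\min(r,h)}{r_0^s}\,N_D\Big\}.
\]

\begin{theo}
\label{t:main}
Under (A1) and (A2),
\[
cn\max_r\E\Gamma_r\ \leq\ \Opt\ \leq\ Cn\Big(1+\sum_r\E\Gamma_r\Big).
\]
The sampler of Figure~\ref{f:algo} achieves the upper bound, and it
satisfies
\[
\Cost\leq Cn+C\log(2N)\,\Opt.
\]
\end{theo}

The proof is in Appendix~C. The theorem needs no concentration,
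log-concavity, ergodicity or correct specification. A single sampler,
which is told nothing about $\pi$, is nearly as cheap as the best sampler
designed for $\pi$, in the sense of \eqref{e:opt}.

The rates below are expressed through
\[
\vartheta=(h/r_0)^s=Lh^s\sqrt{n\Lambda}\leq1.
\]
In the standard scaling, $\vartheta\asymp\sqrt{\log n}/n$.

\subsection{Concentrated posteriors}

\begin{prop}
\label{p:bvm}
Assume (A1), (A2) and $N\vartheta\geq1$. Then
\[
\Opt\geq cn(N\vartheta)^{d/(d+s)}.
\]
If moreover $\pi(\Vert\theta-\hat\theta\Vert\geq th)\leq Ae^{-t/A}$ for some
$\hat\theta$ and all $t\geq0$, then
\[
\Cost\leq Cn\big[\log(2/\vartheta)+(N\vartheta)^{d/(d+s)}\big].
\]
\end{prop}

The proof is in Appendix~D. Consider the standard scaling with $N\geq n$,
and a posterior with such tails, as in the Gaussian example. Up to an
additive $\cO(n\log n)$, the optimal total cost is of order
\[
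n\big(N\sqrt{\log n}\,/\,n\big)^{d/(d+3)}.
\]
Up to logarithms, this is $(n/N)^{3/(d+3)}$ per iteration. The $\cO(1)$ of
\citet{BDH15} is thus the right order for runs of length about $n$. It can
be beaten on longer runs, but only slowly when $d$ is large. The lower
bound does not use the tail condition, so concentrated posteriors are
the easiest ones that satisfy (A2), up to the additive term.

\subsection{Arbitrary posteriors}

When the posterior is spread out, the chain keeps leaving its proxies
behind. However, a reversible chain near equilibrium moves at most
diffusively, and this is enough for a polynomial gain.

\begin{prop}
\label{p:any}
Consider any dataset in $\cC(L)$, any proposal with
$\Vert\theta'-\theta\Vert\leq h$, and any initial law $\mu$. Then
\[
\Cost\leq Cn\Big[\big(1+\KL(\mu\Vert\pi)\big)\log(2/\vartheta)
+N\vartheta^{2/(s+1)}\Big].
\]
\end{prop}

The proof, in Appendix~E, uses neither (A1) nor (A2). In the standard
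scaling, the bound is
\begin{equation}
\cO\big(n\log n+N\sqrt n\,(\log n)^{1/4}\big),
\label{e:sqrt}
\end{equation}
whether the posterior is multimodal, heavy-tailed or partially identified.
In terms of evaluations per iteration, and for likelihoods with bounded
third derivatives, this answers the challenge of \citet{BDH15}.

\subsection{Posteriors with a ridge}

Let $3\leq m\leq d$. A \emph{tube} of length $R$ is an isometric copy of the
product of $[0,R]^m$ with the ball of radius $h/4$ in $\R^{d-m}$. We write
$|\cT|$ for the volume of a tube $\cT$, and we set
$r_\star=r_0(h/r_0)^{1/(s+1)}$.

\begin{prop}
\label{p:ridge}
Assume (A1) and (A2). Suppose that $a\leq|\cT|\,\pi(\theta)\leq1/a$ on a tube
$\cT$ of length $R\geq2r_\star$, for some $a>0$. Then
\[
\Opt\geq cn\min\big\{N\vartheta^{2/(s+1)},\ (R/r_\star)^m\big\}.
\]
\end{prop}

The proof is in Appendix~F. The ridge example in the standard scaling
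satisfies these assumptions, with $R=1$ and
$r_\star\asymp n^{-1/4}(\log n)^{-1/8}$. Together with \eqref{e:sqrt}, this
gives
\[
\Opt\asymp N\sqrt n\,(\log n)^{1/4}
\qquad\text{for }\sqrt n\log n\leq N\leq n^{1/2+m/4}.
\]
The cost per iteration in \eqref{e:sqrt} is therefore sharp, including its
logarithm. The range of $N$ extends well beyond $n$, the diffusive time
needed to cross the ridge.

\section{Discussion}

The cost of reproducing MH on tall data is governed by near-ties. It is
about $n$ evaluations for each cell in which some decision is too close to
call at the resolution of that cell. For the random walk chains of
Section~\ref{s:rw}, Taylor proxies and a sequential test are essentially all
that one needs, provided that the proxies are kept and are placed where
tests are expensive. In the standard scaling, a Gaussian limit is not
necessary for large savings. Its absence can, however, raise the optimal
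cost per iteration from below one evaluation to about $\sqrt n$.

These results have several limits. The lower bound concerns algorithms
that reproduce the decisions of MH, and methods that change the kernel can
be cheaper \citep{CVBDD19}. It is a worst case over the ways of splitting
the log-likelihood into $n$ smooth terms, so a sampler that exploits the
algebraic form of a model is not bound by it. Our constants grow quickly
with $d$, and we have not charged for storing or searching the set $F$.
We have also not tested the sampler numerically.

Two questions remain open. The first is whether the factor $\log N$ in
Theorem~\ref{t:main} is necessary for a sampler that does not know $\pi$. The
second is how the optimal cost changes when each term has its own
smoothness bound, as happens with heavy-tailed covariates.

\appendix

\section*{Appendix A: proof of Proposition~\ref{p:upper}}

In all the appendices, we rescale $\theta$ so that $r_0=1$, that is,
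$L\sqrt{n\Lambda}=1$. We repeatedly use the following elementary form of the
domination inequality of \citet{Len77}.

\begin{lemm}
\label{l:dom}
Let $(\cG_k)$ be a filtration and let $\beta\geq1$. For $1\leq k\leq N$, let
$X_k,Y_k\in[0,1]$ be $\cG_{k+1}$-measurable, with
$\E[X_k\vert\cG_k]\leq\beta\,\E[Y_k\vert\cG_k]$. Then
\[
\E\min\Big(1,\sum_kX_k\Big)\leq3\beta\,\E\min\Big(1,\sum_kY_k\Big).
\]
\end{lemm}

\noindent\emph{Proof.} Let $Z=\min(1,\sum_kY_k)$. Let $\tau$ be the first $k$
with $Y_1+\dots+Y_k\geq1$, or $N$ if there is none. Then
$\min(1,\sum_kX_k)\leq\sum_{k\leq\tau}X_k+Z$ and $\sum_{k\leq\tau}Y_k\leq2Z$.
Since $\{\tau\geq k\}\in\cG_k$, we have
$\E\sum_{k\leq\tau}X_k\leq\beta\,\E\sum_{k\leq\tau}Y_k\leq2\beta\,\E Z$.
\hfill$\square$

\paragraph{Correctness.}
Consider the \emph{corrected run}, in which any wrong decision is replaced
by the right one at no cost. It follows the MH chain, and it agrees with
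the actual run until the first error. By \eqref{e:range},
$|\hat\Delta_0-\Delta|\leq\varepsilon_0$. For $t\geq1$, Hoeffding's inequality
gives $\P(|\hat\Delta_t-\Delta|>\varepsilon_t)\leq2e^{-4\Lambda}$. For every
seed, an error thus has probability at most
$2nNe^{-4\Lambda}\leq\delta/N$. An iteration costs at most $6n$ evaluations, so
the expected costs of the two runs differ by at most $6n$. From now on, we
analyze the corrected run.

\paragraph{One iteration.}
Let $\cG_k$ be generated by the first $k-1$ iterations, $\theta_0$ and
$\theta_k'$. Condition on $\cG_k$, and suppose that Step~3 is reached. Let
$T$ be the first $t\geq0$ with $|\hat\Delta_t-\log u_k|>\varepsilon_t$. It is
independent of $U$, and a sweep occurs if and only if $T\geq U$. Hence
\[
\P(\text{sweep}\vert\cG_k)=\frac1n\E[\min(T,n)\vert\cG_k]
=\frac1n\sum_{t=0}^{n-1}\P(T>t\vert\cG_k).
\]
At most $\min(T,n)$ indices are drawn. The total expected cost is therefore
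at most $n+6n\,\E[\text{number of sweeps}]$. Next, $\log u_k$ has a density
bounded by $1$ and is independent of $\hat\Delta_t$, so that
$\P(T>t\vert\cG_k)\leq2\varepsilon_t$. Summing over $t$ gives
\begin{equation}
\P(\text{sweep}\vert\cG_k)\leq CB\sqrt{\Lambda/n}
=2C\rho^{s-1}\min(\rho,\Vert\theta_k'-\theta_{k-1}\Vert).
\label{e:sweep}
\end{equation}
In particular, there is almost surely no sweep when $\rho=0$.

\paragraph{Sweeps with $0<\rho\leq2\sqrt d$.}
Let $r$ be the largest scale with $\sqrt d\,r<\rho$, so that
$\rho\leq2\sqrt d\,r$. Choose an endpoint of the move at distance $\rho$ from
$F$, and charge the sweep to the cell of side $r$ that contains it. This
cell has diameter less than $\rho$. It contains no point of $F$ before the
sweep and contains one afterwards, so each cell is charged at most once.

Fix a cell $Q$ of side $r$. Let $X_k$ indicate that $Q$ is charged at
iteration $k$, and let
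$Y_k=w_r(\theta_{k-1},\theta_k')\one\{\text{move }k\text{ touches }Q\}$. By
\eqref{e:sweep}, $\E[X_k\vert\cG_k]\leq CY_k$. By Lemma~\ref{l:dom}, $Q$ is
charged with probability at most $C\,\E\min(1,\sum_kY_k)$. Summing over cells
and scales, the expected number of these sweeps is at most
$C\sum_r\E\Psi_r(\cM_{\rm prop})$.

\paragraph{Sweeps with $\rho>2\sqrt d$.}
For each of them, choose an endpoint $x$ at distance $\rho$ from $F$. These
points are at distance more than $2$ from each other and from $\theta_0$.
Each $x$ is joined to $\theta_0$ by a path of distinct proposed moves. Follow
this path from $x$ until it first leaves the unit ball around $x$. Each move
used has an endpoint in the ball, and their weights
$w_1=\min(1,\text{length})$ sum to at least $1$. The unit cells that meet the
ball therefore contribute at least $1$ to $\Psi_1(\cM_{\rm prop})$. A unit
cell meets at most $C$ of these balls, so there are at most
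$C\Psi_1(\cM_{\rm prop})$ such sweeps. \hfill$\square$

\section*{Appendix B: proof of Proposition~\ref{p:lower}}

Fix a scale $r$ and a sampler of level $\delta$.

\paragraph{The bumps.}
Let $\chi$ be a smooth function that equals $1$ on $[0,1]^d$ and is supported
in $[-1,2]^d$. Let $\psi_0=\chi$, and $\psi_l(x)=x_l\chi(x)$ for
$1\leq l\leq d$. For $x\in[0,1]^d$ and $x'\in\R^d$,
\begin{equation}
\eta:=\max_l|\psi_l(x')-\psi_l(x)|\geq
\frac{\min(1,\Vert x'-x\Vert)}{3\sqrt d}.
\label{e:separate}
\end{equation}
Indeed, if $\eta<1$, then $\chi(x')\neq0$. Hence $|x_l'|\leq2$, and
\[
|x_l'-x_l|\leq|x_l'|\,|1-\chi(x')|+|\psi_l(x')-\psi_l(x)|\leq3\eta.
\]
For a cell $Q=z+[0,r)^d$ and $b=(Q,l)$, let
$\phi_b(\theta)=c_0Lr^s\psi_l((\theta-z)/r)$. Each point lies in the supports
of at most $4^d(d+1)$ bumps. We can thus choose $c_0$, depending only on $d$
and $s$, so that $\sum_b\Vert D^s\phi_b(\theta)\Vert\leq L/2$ for all $\theta$.
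By \eqref{e:separate}, there is a constant $c_1\in(0,1]$ such that every move
touching $Q$ satisfies
\begin{equation}
\sqrt{n\Lambda}\,\max_l|\phi_{(Q,l)}(\theta')-\phi_{(Q,l)}(\theta)|
\geq c_1w_r(\theta,\theta').
\label{e:bump}
\end{equation}

Let $n'=2\lfloor n/2\rfloor$. Given signs $\sigma_{i,b}\in\{-1,1\}$, set
\[
\tilde\ell_i=\ell_i+\sum_b\sigma_{i,b}\phi_b\quad\text{for }i\leq n',
\]
and $\tilde\ell_n=\ell_n$ if $n$ is odd. This dataset is in $\cC(L)$ for every
choice of signs. Under the law $\P_0$, the vectors $(\sigma_{i,b})_{i\leq n'}$
are independent across $b$, and uniform among sign vectors with sum zero.
Then $\sum_i\tilde\ell_i=\sum_i\ell_i$. We say that an evaluation of
$\tilde\ell_i$ at $\theta$ \emph{reveals} $\sigma_{i,b}$ if $\theta$ lies in the
support of $\phi_b$. An evaluation reveals at most $4^d(d+1)$ signs, and its
result is determined by them.

\paragraph{Each critical cell is expensive.}
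Fix the seed. Call a cell $Q$ of side $r$ \emph{critical} if some move $k$ of
the original chain touches $Q$ and satisfies
\begin{equation}
|\Delta_k-\log u_k|<c_1w_r(\theta_{k-1},\theta_k').
\label{e:tie}
\end{equation}
For such a cell, choose $b=(Q,l)$ attaining the maximum in \eqref{e:bump}
for that move. There is an even integer $g$, with
$\sqrt{n\Lambda}\leq|g|\leq\sqrt{n\Lambda}+2$, such that adding $g\phi_b$ to the
total log-likelihood reverses the decision on
$(\theta_{k-1},\theta_k',u_k)$. The sequence of MH decisions then changes, at
step $k$ or earlier. Since $\Lambda\leq\sqrt n$ and $n$ is large,
$|g|\leq n'/4$. Define $\P_1$ like $\P_0$, except that the signs of $b$ are
uniform among vectors with sum $g$.

Condition on the other signs and on the randomness of the sampler, which
have the same law under $\P_0$ and $\P_1$. By exchangeability, the distinct
signs of $b$, in the order in which they are revealed, are draws without
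replacement from an urn. After $t\leq n'/4$ draws, the probability that the
next sign is $+1$ lies in $[1/3,2/3]$ under $\P_0$. Under $\P_1$, it is
shifted by $g/(2(n'-t))$, which is at most $1/6$ in absolute value. Each
draw thus contributes at most $Cg^2/n^2\leq C\Lambda/n$ to the
Kullback-Leibler divergence. Take $t_0=\lfloor c_2n\rfloor\leq n'/4$, with $c_2$
so small that the divergence of the first $t_0$ draws is at most
$\Lambda/10$.

Let $E$ be the event that the sampler outputs the original decisions after
revealing at most $t_0$ signs of $b$. These decisions are wrong under
$\P_1$, so $\P_1(E)\leq e^{-\Lambda}$. The data processing inequality gives
\[
\Lambda\,\P_0(E)-\log2\leq\Lambda/10.
\]
As $\Lambda\geq2$, we obtain $\P_0(E)<0.45$. Under $\P_0$, the sampler outputs
the original decisions with probability at least $1-e^{-2}>0.85$. It
therefore reveals more than $t_0$ signs of $b$ with probability at least
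$0.4$. Distinct critical cells give distinct bumps. Summing over them, we
find that for every seed,
\begin{equation}
\E_0[\text{number of evaluations}]\geq cn\times
\#\{\text{critical cells}\}.
\label{e:critical}
\end{equation}

\paragraph{There are many critical cells.}
Now let the seed be random. Let $\cG_k$ be generated by $\theta_0$,
$v_1,\dots,v_k$ and $u_1,\dots,u_{k-1}$. Fix $Q$, and write
$w=w_r(\theta_{k-1},\theta_k')$. Let $X_k=w$ if move $k$ touches $Q$ and belongs
to $\cM_\downarrow$, and $X_k=0$ otherwise. Let $Y_k$ indicate that move $k$
touches $Q$ and satisfies \eqref{e:tie}. If the move touches $Q$ and
$-\infty<\Delta_k\leq0$, then
\[
\E[Y_k\vert\cG_k]\geq e^{\Delta_k}(1-e^{-c_1w})
\geq\tfrac12c_1we^{\Delta_k}=\tfrac12c_1\E[X_k\vert\cG_k].
\]
In all other cases, $X_k=0$. By Lemma~\ref{l:dom}, $Q$ is critical with
probability at least $c\,\E\min(1,\sum_kX_k)$. We sum over $Q$ and average
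\eqref{e:critical} over the seed. The expected cost, averaged over datasets
drawn from $\P_0$, is then at least $cn\,\E\Psi_r(\cM_\downarrow)$. The supremum
in \eqref{e:opt} is at least this average. \hfill$\square$

\section*{Appendix C: proof of Theorem~\ref{t:main}}

Fix $r$. Write $\bar w=r^{s-1}\min(r,h)$ and $J=(r^+/r)^d$. Below, $Q$ denotes
a cell of side $r$, and $D$ a cell of side $r^+$.

\paragraph{Proposed moves.}
The moves proposed from $D$ touch at most $3^dJ$ cells $Q$. Each of them
touches at most two cells and has weight at most $\bar w$. By subadditivity
of $\min(1,\cdot)$,
\begin{equation}
\Psi_r(\cM_{\rm prop})\leq\sum_D\min(3^dJ,\,2\bar wN_D)\leq3^d\,\Gamma_r.
\label{e:psigamma}
\end{equation}
This uses only that steps have length at most $h$. With
Proposition~\ref{p:upper}, it proves the upper bound.

\paragraph{Accepted moves.}
Let $\cM_{\rm acc}$ be the list of accepted moves, and let $W_Q$ be the total
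weight of those that touch $Q$. Call a move \emph{long} if its length is at
least $\eta h$, where $\eta^d=\alpha/2$. A long move has weight at least
$\eta\bar w$. By (A2), from any state, a long move is proposed and accepted
with probability at least $\alpha/2$. Let $P_Q(\theta)$ be the probability that
this happens from $\theta$ with a move that ends in $Q$, and let
\[
\lambda_{Q,D}=\sum_{k=1}^N\one\{\theta_{k-1}\in D\}\,P_Q(\theta_{k-1}).
\]
Then $\sum_Q\lambda_{Q,D}\geq\alpha N_D/2$. Moreover,
$P_Q\leq\min(1,C(r/h)^d)\leq C/J$, so that
$\lambda_{Q,D}\leq\bar\lambda:=CN_D/J$. When $N_D>0$, concavity gives
\[
\sum_Q\min(1,\bar w\lambda_{Q,D})
\geq\frac{\alpha N_D}{2}\min(1/\bar\lambda,\bar w)
\geq c\min(J,\bar wN_D).
\]
Apply Lemma~\ref{l:dom} with $\cG_k$ generated by $\theta_0,\dots,\theta_{k-1}$,
with $X_k$ the $k$th term of $\bar w\lambda_{Q,D}$, with $Y_k$ the contribution
of iteration $k$ to $W_Q$, and with $\beta=1/\eta$. This gives
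$\E\min(1,\bar w\lambda_{Q,D})\leq C\,\E\min(1,W_Q)$. For each $Q$, only $3^d$
cells $D$ can have $\lambda_{Q,D}>0$. Summing over $Q$ and $D$ yields
\[
\E\Gamma_r\leq C\,\E\Psi_r(\cM_{\rm acc}).
\]

\paragraph{Time reversal.}
Let $\cM_\uparrow$ be the list of the accepted moves with $\Delta_k\geq0$, so
that $\Psi_r(\cM_{\rm acc})\leq\Psi_r(\cM_\downarrow)+\Psi_r(\cM_\uparrow)$. Almost
surely, the accepted moves are the steps with $\theta_k\neq\theta_{k-1}$.
Reversing the path $(\theta_0,\dots,\theta_N)$ preserves its law, and exchanges
$\Psi_r(\cM_\downarrow)$ with $\Psi_r(\cM_\uparrow)$. Hence
$\E\Gamma_r\leq C\,\E\Psi_r(\cM_\downarrow)$, and Proposition~\ref{p:lower} gives
the lower bound.

Finally, $\Gamma_r\leq Nr^s$. The scales with $r^s\leq1/N$ contribute at most
$2$ to $\sum_r\Gamma_r$, and there are at most $1+\log_2N$ other scales. This
proves the last claim. \hfill$\square$

\section*{Appendix D: proof of Proposition~\ref{p:bvm}}

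Let $M=N\vartheta=Nh^s$ and $\gamma=d/(d+s)$. For the lower bound, take the
scale $r$ with $r\leq hM^{-1/(d+s)}<2r$. Then $r\leq h$. Since $\sum_DN_D=N$,
subadditivity gives
\[
\Gamma_r\geq\min\{(h/r)^d,\,M(r/h)^s\}\geq2^{-s}M^\gamma,
\]
and Theorem~\ref{t:main} applies.

For the upper bound, we use $\E N_D=N\pi(D)$ and Jensen's inequality. All
scales $r<h$ have the same $r^+\in[h,2h)$. Summing two geometric series,
\[
\sum_{r<h}\E\Gamma_r\leq\sum_D\sum_{r<h}
\min\{(2h/r)^d,\,M\pi(D)(r/h)^s\}
\leq CM^\gamma\sum_D\pi(D)^\gamma.
\]
The last sum is bounded. Indeed, at most $C(j+1)^d$ cells are at a distance
in $[jh,(j+1)h)$ from $\hat\theta$, and each has mass at most $Ae^{-j/A}$.

For $r\geq h$, the cells within distance $r$ of $\hat\theta$ contribute at most
$C$ to $\Gamma_r$. The other cells satisfy
$\sum_D\pi(D)^\gamma\leq Ce^{-\gamma r/(Ah)}$, by the same count. Since
$\min(1,y)\leq y^\gamma$,
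\[
\E\Gamma_r\leq C+CM^\gamma(r/h)^{(s-1)\gamma}e^{-\gamma r/(Ah)}.
\]
The sum over the scales in $[h,1]$ is at most
$C\log(2/\vartheta)+CM^\gamma$. \hfill$\square$

\section*{Appendix E: proof of Proposition~\ref{p:any}}

By Proposition~\ref{p:upper} and \eqref{e:psigamma}, it suffices to bound
$\sum_r\E\Gamma_r$. Recall that $r_\star=h^{1/(s+1)}\in[h,1]$, and note that
\begin{equation}
hr_\star^{s-1}=(h/r_\star)^2=\vartheta^{2/(s+1)}.
\label{e:balance}
\end{equation}
Since $\Gamma_r\leq Nhr^{s-1}$ and $s\geq2$, the scales $r\leq r_\star$ contribute
at most $CN\vartheta^{2/(s+1)}$. For $r>r_\star$, $\Gamma_r$ is at most the number
$V_r$ of cells of side $r$ visited by $\theta_0,\dots,\theta_{N-1}$. We show that
\begin{equation}
\E V_r\leq C\big(1+\KL(\mu\Vert\pi)+Nh^2/r^2\big).
\label{e:visits}
\end{equation}
Summing \eqref{e:visits} over the scales in $(r_\star,1]$ then completes the
proof.

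If $r<2h$, then \eqref{e:visits} follows from $V_r\leq N$, so let $r\geq2h$.
Given a sequence of points, put an anchor at its first point, and move the
anchor to the current point whenever their distance exceeds $\varrho$. Call
each such time a $\varrho$-exit. If $K$ is the number of $r$-exits of
$(\theta_0,\dots,\theta_N)$, the path lies in $K+1$ balls of radius $r$, and so
$V_r\leq C(K+1)$.

We use the forward-backward martingale decomposition of \citet{LZ88}, in
the discrete form of \citet{NPSS06}. Let
$b(\theta)=\E[\theta_1-\theta_0\vert\theta_0=\theta]$, so that $\Vert b\Vert\leq h$,
and let
\[
\xi_k=\theta_k-\theta_{k-1}-b(\theta_{k-1}),\qquad
\xi_k'=\theta_{k-1}-\theta_k-b(\theta_k).
\]
Then $\xi_k-\xi_k'=2(\theta_k-\theta_{k-1})+b(\theta_k)-b(\theta_{k-1})$. Sum this
identity between two consecutive anchor times of the chain. We find that
$\Vert\sum\xi_k\Vert+\Vert\sum\xi_k'\Vert>2r-2h\geq r$, so one of the two sums has
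norm greater than $r/2$. Let $K_1$ and $K_2$ count the $r/4$-exits of the
partial sums of $(\xi_1,\dots,\xi_N)$ and of $(\xi_N',\dots,\xi_1')$, both
started at zero. Over a time interval with no $r/4$-exit, a sequence moves
by at most $r/2$. Hence $K\leq K_1+K_2$.

Suppose first that $\theta_0\sim\pi$. By reversibility, both sequences of
partial sums are martingales, whose increments have conditional second
moment at most $h^2$. For either one, consider
\[
Z_k=e^{\text{number of exits up to time }k}
\big(1+32\,(\text{distance to the anchor at time }k)^2/r^2\big).
\]
Moving the anchor decreases $Z_k$, since the second factor then exceeds
$3>e$. The martingale property therefore gives
$\E Z_{k+1}\leq(1+32h^2/r^2)\,\E Z_k$. It follows that
$\E_\pi e^{K_j}\leq\exp(32Nh^2/r^2)$ for $j=1,2$. By the Cauchy-Schwarz
inequality, $\E_\pi e^{K/2}$ satisfies the same bound.

The divergence between the laws of the paths started from $\mu$ and from
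$\pi$ is $\KL(\mu\Vert\pi)$. The variational formula for relative entropy gives
\[
\E_\mu K\leq2\KL(\mu\Vert\pi)+2\log\E_\pi e^{K/2}
\leq2\KL(\mu\Vert\pi)+64Nh^2/r^2,
\]
which proves \eqref{e:visits}. \hfill$\square$

\section*{Appendix F: proof of Proposition~\ref{p:ridge}}

Take the scale $r\in[r_\star,2r_\star)$, so that $h\leq r\leq R$. By repeated
halving, split $[0,R]^m$ into $K\asymp(R/r)^m$ cubes with side in $[r,2r)$.
This splits the tube $\cT$ into $K$ pieces $S$. A cell of side $r$ meets at
most $C$ pieces. With $w=hr^{s-1}$, we thus have
\begin{equation}
\Gamma_r\geq c\sum_S\min(1,wN_S).
\label{e:pieces}
\end{equation}
By stationarity, $\E N_S\geq aN/K$. We next bound the second moment of $N_S$.

\paragraph{A bound on local averages.}
The MH kernel $P$ has Dirichlet form
\[
\cE(g)=\langle g,(I-P)g\rangle_\pi
=\frac12\iint q(\theta'\vert\theta)\min\{\pi(\theta),\pi(\theta')\}
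\,(g(\theta)-g(\theta'))^2\,d\theta\,d\theta'.
\]
For $g\in L^2(\pi)$ and $x\in[0,R]^m$, let $G(x)$ be the average of $g$ over
the cross-section of $\cT$ at $x$. If $\Vert x-x'\Vert\leq h/2$, any two points
of the two cross-sections are within distance $h$. Jensen's inequality and
$\pi\geq a/|\cT|$ give
\[
\mathcal D:=\iint_{\Vert x-x'\Vert\leq h/2}(G(x)-G(x'))^2\,dx\,dx'
\leq Ch^mR^m\,\cE(g).
\]
Let $H\subset[0,R]^m$ be a cube of side $\varrho\geq h$. Divide the segment
between $x,x'\in H$ into $k=\lceil2\sqrt m\varrho/h\rceil$ equal parts. The map
from $(x,x')$ to the endpoints of a given part has Jacobian $k^{-m}$. By the
Cauchy-Schwarz inequality,
\[
\iint_{H\times H}(G(x)-G(x'))^2\,dx\,dx'\leq k^{m+2}\mathcal D.
\]
The averages of $G$ over $H$ and over a subcube of side $\varrho/2$ therefore
differ by at most $C(\varrho^{2-m}h^{-2}R^m\cE(g))^{1/2}$. We add these bounds
along the nested cubes that lead from the base of $S$ to $[0,R]^m$. As
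$m\geq3$, they decrease geometrically. Writing $g_S$ and $g_\cT$ for Lebesgue
averages, we obtain
\begin{equation}
(g_S-g_\cT)^2\leq CK(r/h)^2\,\cE(g).
\label{e:resistance}
\end{equation}

\paragraph{The second moment.}
We use the standard variance bound for reversible chains \citep{KV86}, and
recall its proof. Let $f=(\one_S-\one_\cT/K)/(|\cT|\pi)$ on $\cT$, and $f=0$
elsewhere. Then $\langle f,g\rangle_\pi=(g_S-g_\cT)/K$. By
\eqref{e:resistance}, $\langle f,g\rangle_\pi^2\leq v\,\cE(g)$ for all $g$, with
$v=C(r/h)^2/K$. Take $g=((1+\epsilon)I-P)^{-1}f$, for which
$\cE(g)\leq\langle f,g\rangle_\pi$, and let $\epsilon\downarrow0$. This shows that
the spectral measure $\nu$ of $f$ satisfies
$\int(1-\lambda)^{-1}\nu(d\lambda)\leq v$. For $-1\leq\lambda<1$, we have
$\sum_{0\leq j,k<N}\lambda^{|j-k|}\leq2N/(1-\lambda)$. Hence
\[
\E\Big(\sum_{k=0}^{N-1}f(\theta_k)\Big)^2\leq2Nv.
\]
The bounds on $\pi$ give $\one_S\leq f/a+1/(a^2K)$, and so
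\[
\E N_S^2\leq C\,\frac NK\Big(\frac{r^2}{h^2}+\frac NK\Big).
\]

\paragraph{Conclusion.}
Let $t=\min(w,\E N_S/\E N_S^2)$. Since $\min(1,y)\geq y-y^2/4$ for $y\geq0$,
\[
\E\min(1,wN_S)\geq\tfrac34\,t\,\E N_S
\geq c\,\frac NK\min\Big\{w,\ \frac{h^2}{r^2},\ \frac KN\Big\}.
\]
By \eqref{e:pieces}, $\E\Gamma_r\geq c\min\{Nhr^{s-1},Nh^2/r^2,K\}$. The claim
follows from \eqref{e:balance} and Theorem~\ref{t:main}. \hfill$\square$

\end{document}
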